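# The Price of Stability in Neural Network Approximation

Claude

*Autonomous unpublished manuscript*

A function in the closed convex hull of the signed sigmoidal neurons on $\mathbf R^n$ can be approximated in $L^2(\mu)$ by $N$ neurons with error $N^{-1/2}$, for every dimension $n$ and every probability measure $\mu$. The known constructions choose the weights discontinuously. We determine what happens to this rate when the weights must depend continuously on the function.

- For every $\mu$, the error $C\sqrt{n/N}$ is attained with weights that are Lipschitz functions of the target.
- The factor $\sqrt n$ is necessary. For a certain radial measure, large $n$ and $n\le N\le e^{n/100}$, no continuous choice of directions improves this rate by more than a factor of order $(\log N)^{1/4}$, even with arbitrary ridge profiles and unbounded coefficients. For Gaussian measure, outer weights of bounded sum and $n\le N\le cn^2$, the order is exactly $\sqrt{n/N}$.

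In fixed dimension, the same construction attains the optimal rates on the variation spaces of ReLU powers. The upper bounds rest on a Lipschitz form of Carathéodory's theorem. The lower bounds combine ridgelets with a Borsuk–Ulam theorem for products of spheres.

## 1. INTRODUCTION

Let $\mu$ be a probability measure on $\mathbf R^n$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu)$. A *sigmoid* is a nondecreasing function $\rho$ with limits $0$ and $1$ at $-\infty$ and $+\infty$. The logistic function and the Heaviside function $1_{\{t>0\}}$ are examples. A network of width $N$ is a sum

$$f_N=\sum_{i=1}^N\alpha_i\rho_{\theta_i},\qquad \rho_\theta(x)=\rho(\langle k,x\rangle-b),\quad \theta=(k,b)\in\mathbf R^{n+1}.$$

Let $\mathcal K$ be the closed convex hull in $L^2(\mu)$ of the functions $\pm\rho_\theta$. This set does not depend on $\rho$, since a neuron is an average of indicators of half-spaces and each such indicator is a limit of neurons. It contains a multiple of Barron's class of functions whose Fourier transform has a bounded first moment [1]. The theorem of Maurey, Jones and Barron [1, 10] provides, for each $f\in\mathcal K$, a network with

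$$\|f-f_N\|\le N^{-1/2}. \tag{1}$$

This is the classical explanation of why networks escape the curse of dimensionality.

The networks in (1) come from random sampling or greedy search. Candès [2] objected that such decompositions are unstable, because their coefficients do not vary continuously with $f$. His remedy, the ridgelet frame, is stable, but it uses oscillating neurons and a fixed set of directions whose size is exponential in $n$. The objection leaves a basic question open. Is instability the source of the efficiency in (1), or can one have both?

We show that one can have both, and that the price is a factor $n$ in the width.

### 1.1. Stable Rules

A *rule* of width $N$ assigns parameters $(\alpha_i(f),\theta_i(f))_{i\le N}$, and hence a network $f_N$, to each $f$. For every $\mu$ and every sigmoid we construct a Lipschitz rule with

$$\|f-f_N\|\le \operatorname{dist}(f,\mathcal K)+C\sqrt{n/N},\qquad f\in L^2(\mu). \tag{2}$$

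For Heaviside neurons the Lipschitz constants are at most $CN^5$. Here and below, $C$ and $c$ are positive absolute constants.

We also construct a Lipschitz rule whose error, for every $f$, is at most $O(\delta)$ plus five times that of the best network of width $m$ with $\sum|\alpha_i|\le1$. Its width is $O(nm^2\log(2/\delta))$.

### 1.2. A Topological Obstruction

An even ridge function $\phi(\langle u,x\rangle)$ determines its direction $u$ only up to sign, whereas a neuron has to commit to a vector. By the Borsuk–Ulam theorem, a continuous rule must sometimes spend about $n$ neurons on this one ridge. We show that the same waste can be forced for many ridges at once. For a radial measure that does not depend on $N$, every continuous rule then satisfies

$$\sup_{f\in\mathcal K}\|f-f_N\|\ge c\sqrt{n/N}\,(\log N)^{-1/4} \tag{3}$$

when $n$ is large and $n\le N\le e^{n/100}$. Only the directions have to be continuous, and the coefficients may be of any size. For Gaussian measure we prove (3) when the outer weights are polynomially bounded in $N$. We remove the logarithm when their sum is bounded and $N\le cn^2$.

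### 1.3. Applications

The construction behind (2) works for general dictionaries. In fixed dimension it gives the optimal rate $N^{-1/2-(2s+1)/(2n)}$ on the variation space of the activation $t_+^s$, so stability does not change the exponent there.

The lower bound applies to training. Finitely many steps of gradient descent from a fixed initialization, with a $C^1$ activation, depend continuously on the data. Such a procedure therefore incurs the error (3) on some sum of only $O(N/n)$ ridge functions.

### 1.4. Earlier Work and Innovations

DeVore, Howard and Micchelli [5] introduced continuity of the parameters as a requirement on nonlinear approximation; see [4] for its role in the theory of networks. Kainen, Kůrková and Vogt [11] proved that best approximation by networks cannot be continuous, which does not decide whether optimal rates can be attained continuously. Yarotsky [19] found a gap between continuous and discontinuous rates for deep networks.

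On the positive side, coefficients in a basis can be thresholded continuously [6]. One can also fix the inner weights in advance (see [12] for recent results), but then the curse of dimensionality returns [1]. Cohen, DeVore, Petrova and Wojtaszczyk [3] built optimal Lipschitz encoders and decoders for compact subsets of Hilbert space. Their decoders are abstract extensions and do not produce networks.

To our knowledge, neither (2) nor (3) was known. The bound (3) cannot follow from counting parameters as in [5]. A network of width $N$ has about $nN$ parameters, and the proof of (2) shows that $nN$ continuous parameters suffice to describe $\mathcal K$ with error $CN^{-1/2}$.

Several tools are borrowed. Random tie-breaking is the idea of the isolation lemma [13], which we need uniformly over a continuum of objectives. Recovering a function from a few linear measurements is the usual Gelfand width argument. Section 2.5 uses the combination of the Johnson–Lindenstrauss and Kirszbraun theorems from [3]. The radial measure in (3), and its use to confine the spectrum of a network to tubes, are due to Eldan and Shamir [8]. Symmetry obstructs continuous choices in a related way in [7].

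## 2. STABLE APPROXIMATION

### 2.1. Main Results

The neurons form a VC-subgraph class of index $O(n)$. Hence, for $0<\varepsilon\le1$, every $\varepsilon$-separated set of neurons in $L^2(\mu)$ has at most

$$(2/\varepsilon)^{Cn} \tag{4}$$

elements [17, Section 2.6]. In particular there is a finite $\Lambda(\varepsilon)>0$ such that every neuron is within $\varepsilon$ of a neuron with $|\theta|\le\Lambda(\varepsilon)$. This number depends on $\rho$ and $\mu$. For the Heaviside function we take $\Lambda=1$.

THEOREM 1 (Stable Approximation). *For every probability measure $\mu$ on $\mathbf R^n$, every sigmoid and every $N\ge1$, there is a rule of width $N$ on $L^2(\mu)$ that satisfies (2) and $\sum|\alpha_i|\le1$. Each $\alpha_i$ and each $\theta_i/\Lambda(N^{-1/2})$ is Lipschitz with constant $CN^5$.*

Let $\sigma_m(f)$ be the distance from $f$ to the networks of width $m$ with $\sum|\alpha_i|\le1$.

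THEOREM 2 (Near-Best Approximation). *For every $\mu$, every sigmoid, $m\ge1$ and $0<\delta\le1$, there is a rule of width $N\le Cnm^2\log(2/\delta)$ such that*

$$\|f-f_N\|\le5\sigma_m(f)+18\delta,\qquad f\in L^2(\mu).$$

*Each $\alpha_i$ and each $\theta_i/\Lambda(\delta)$ is Lipschitz with constant $CN^4\delta^{-5}$.*

Both proofs have two stages. We first select a sparse coefficient vector over a large finite dictionary. We then distribute its nonzero entries among a fixed list of neurons.

### 2.2. Breaking Ties

In this subsection $a_1,\dots,a_P$ are points of the unit ball of $\mathbf R^M$, and $L=\log(4P)$.

LEMMA 1. *Let $v_1,\dots,v_P\in\mathbf R$, $0<\eta\le1$ and $\tau=\eta^2/(54L^2)$. There are $e_1,\dots,e_P\in[0,\eta]$ such that, for every $|r|\le1$, at most $2M$ of the scores*

$$s_p(r)=\langle r,a_p\rangle+v_p+e_p$$

*lie within $\tau$ of the largest score.*

*Proof.* Let the $e_p$ be independent exponential variables of mean $\beta=\eta/L$. They all lie in $[0,\eta]$ with probability at least $3/4$. We may assume $P>2M$.

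Fix $r_0$. Condition on the set $I$ of indices of the $2M$ largest scores $s_p(r_0)$, and on the values of all the other scores. Let $z$ be the largest of those values. The scores indexed by $I$ are then independent. By lack of memory, each is $\max(z,\langle r_0,a_p\rangle+v_p)$ plus an exponential variable of mean $\beta$. If $2M+1$ scores lie within $3\tau$ of the largest, then all the scores indexed by $I$ are at most $z+3\tau$. This event has probability at most $(3\tau/\beta)^{2M}$.

Let $r_0$ range over a $\tau$-net of the unit ball with at most $(3/\tau)^M$ points. The probability that the event occurs somewhere on the net is at most

$$(3/\tau)^M(3\tau/\beta)^{2M}=(27\tau/\beta^2)^M=2^{-M}.$$

So some choice of $e_p\in[0,\eta]$ avoids it on the whole net. Moving from $r$ to a nearest point of the net changes each score by at most $\tau$, and the lemma follows. ∎

Let $A$ be the matrix with columns $a_p$, and let $\Delta$ be the simplex of probability vectors in $\mathbf R^P$.

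LEMMA 2 (Lipschitz Carathéodory Theorem). *For $0<\zeta\le1$ there is a map $\lambda:A\Delta\to\Delta$ such that $\lambda(y)$ has at most $2M$ nonzero entries, $|y-A\lambda(y)|\le\zeta$, and*

$$\|\lambda(y)-\lambda(y')\|_1\le30\sqrt M\,L\,\zeta^{-2}|y-y'|.$$

*Proof.* Apply Lemma 1 with $v_p=0$ and $\eta=\zeta^2/4$. Let $\lambda=\lambda(y)$ minimize over $\Delta$ the strictly convex function

$$\tfrac12|y-A\lambda|^2+\tfrac\tau2\|\lambda\|_2^2-\sum_pe_p\lambda_p,$$

and put $r=y-A\lambda$. Comparison with an exact representation of $y$ gives $|r|^2\le\tau+2\eta\le\zeta^2$.

The partial derivative in $\lambda_p$ equals $\tau\lambda_p-s_p(r)$. If $\lambda_p>0$, moving mass from $p$ to any $q$ cannot decrease the objective, so $s_p(r)\ge s_q(r)-\tau$. By Lemma 1, at most $2M$ entries are nonzero.

Put $d=\lambda(y)-\lambda(y')$. Adding the variational inequalities for the two minimizers gives

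$$|Ad|^2+\tau\|d\|_2^2\le\langle y-y',Ad\rangle\le|Ad|^2+\tfrac14|y-y'|^2 .$$

Since $d$ has at most $4M$ nonzero entries, $\|d\|_1\le\sqrt{M/\tau}\,|y-y'|$. Finally, $\tau^{-1/2}=4\sqrt{54}\,L\zeta^{-2}\le30L\zeta^{-2}$. ∎

### 2.3. From Sparse Vectors to Networks

The support of a sparse vector changes as the vector moves. The next lemma lets a fixed list of neurons follow it. A neuron travels from one dictionary element to another only while its outer weight is zero.

Let $(g_\theta)_{|\theta|\le1}$ be any family in a Hilbert space $\mathcal H$. Fix $\theta^1,\dots,\theta^P$ in the unit ball with $\|g_{\theta^p}\|\le1$, and put $Tz=\sum_pz_pg_{\theta^p}$ for $z\in\mathbf R^P$.

LEMMA 3. *Let $S\ge1$ be an integer and $0<\delta\le1$. On the set of $z$ with $\|z\|_1\le1$ and at most $S$ nonzero entries, there are maps $\alpha_i,\theta_i$, $1\le i\le3S$, such that $\sum|\alpha_i|\le1$, $|\theta_i|\le1$ and*

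$$\Big\|Tz-\sum_i\alpha_i(z)g_{\theta_i(z)}\Big\|\le\delta.$$

*Each of these maps is Lipschitz for the $\ell^1$ norm, with constant $12S/\delta$.*

*Proof.* Let $h=\delta/S$. Starting at $0$, lay down consecutive open intervals $I_1,\dots,I_P$ of lengths $3\min(1,|z_p|/h)$. They lie in $[0,3S]$. For $i=1,\dots,3S$, let $d_{ip}$ be the distance from $i$ to the complement of $I_p$. For each $i$, at most one $d_{ip}$ is nonzero. Define

$$\theta_i=\sum_p\min(1,2d_{ip})\,\theta^p,\qquad \alpha_i=\sum_p(d_{ip}-\tfrac12)_+\,\tilde z_p,\qquad \tilde z_p=\operatorname{sgn}(z_p)(|z_p|-h)_+ .$$

If $\tilde z_p\ne0$, then $I_p$ has length $3$. With $x_p$ its midpoint, $(d_{ip}-\frac12)_+=(1-|i-x_p|)_+$, and these numbers sum to $1$ over $i$. Moreover $\theta_i=\theta^p$ whenever $d_{ip}>\frac12$. Thus $\sum\alpha_ig_{\theta_i}=T\tilde z$ and $\sum|\alpha_i|=\|\tilde z\|_1$. Also $\|z-\tilde z\|_1\le Sh=\delta$.

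When $z$ is replaced by $z'$, every endpoint, and hence every $d_{ip}$, changes by at most $e=3\|z-z'\|_1/h$. For fixed $i$, at most two indices $p$ contribute. So $\theta_i$ changes by at most $4e$, and $\alpha_i$ by at most $2e+\|z-z'\|_1\le4e$. ∎

### 2.4. Proof of Theorem 1

Keep the notation of Section 2.3, and let $K_0=\{Tz:\|z\|_1\le1\}$. The following proposition says that stable approximation from a dictionary is controlled by the Gelfand numbers of $T$.

PROPOSITION 1. *Let $M\ge1$, and suppose that $\|Tz\|\le\varepsilon\|z\|_1$ on a subspace $F\subset\mathbf R^P$ of codimension at most $M$. For $0<\delta\le1$ there are maps $\alpha_i,\theta_i$ on $\mathcal H$, $1\le i\le6M$, with $\sum|\alpha_i|\le1$, $|\theta_i|\le1$ and*

$$\Big\|f-\sum_i\alpha_i(f)g_{\theta_i(f)}\Big\|\le\operatorname{dist}(f,K_0)+2\varepsilon+4\delta.$$

*Each is Lipschitz with constant $720M^{5/2}\delta^{-4}\log(8P)$.*

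*Proof.* We may assume $\varepsilon\le1$. John's theorem, applied to the quotient of $\ell_1^P$ by $F$, gives a linear map $A:\mathbf R^P\to\mathbf R^M$ with

$$|Az|\le\operatorname{dist}_{\ell^1}(z,F)\le\sqrt M\,|Az|.$$

Its columns $a_p$ lie in the unit ball. Comparing $z$ with a nearest point of $F$, we obtain

$$\|Tz\|\le\varepsilon\|z\|_1+2\sqrt M\,|Az|,\qquad z\in\mathbf R^P. \tag{5}$$

Project $(f,0)$ onto the compact convex set $\{(Tz,\delta Az):\|z\|_1\le1\}$ in $\mathcal H\oplus\mathbf R^M$. Write the projection as $(Tz^0,\delta y(f))$, where $y(f)=Az^0$. Metric projections onto convex sets are nonexpansive, so $y$ is Lipschitz with constant $1/\delta$. By minimality,

$$\|f-Tz^0\|\le\operatorname{dist}(f,K_0)+\delta.$$

Apply Lemma 2 to the $2P$ points $\pm a_p$ with $\zeta=\delta/\sqrt M$. Evaluate the resulting map at $y(f)$, and subtract the weight of $-a_p$ from that of $a_p$. This gives a vector $z(f)$ with at most $2M$ nonzero entries, $\|z(f)\|_1\le1$ and $|A(z(f)-z^0)|\le\zeta$. By (5),

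$$\|Tz(f)-Tz^0\|\le2\varepsilon+2\delta.$$

The map $f\mapsto z(f)$ is Lipschitz into $\ell^1$ with constant $30M^{3/2}\delta^{-3}\log(8P)$. Now apply Lemma 3 with $S=2M$. ∎

To find $F$ we use the low $M^*$ estimate [14; 18, Chapter 9]. Let $G$ be a standard Gaussian vector in the span of $K_0$, and let $w=\mathbf E\max_p|\langle G,g_{\theta^p}\rangle|$. The estimate provides a subspace of codimension at most $M$ whose intersection with $K_0$ lies in the ball of radius $Cw/\sqrt M$. Its preimage under $T$ satisfies the hypothesis of Proposition 1 with

$$\varepsilon=Cw/\sqrt M. \tag{6}$$

*Proof of Theorem 1.* If $N<6n$, the zero network satisfies (2). Otherwise let $M=\lfloor N/6\rfloor\ge n$, $\delta=\sqrt{n/M}$ and $\Lambda=\Lambda(N^{-1/2})$. Put $g_\theta=\rho_{\Lambda\theta}$, and let $\{g_{\theta^p}\}$ be a maximal $\delta$-separated subset of $\{g_\theta:|\theta|\le1\}$.

Every neuron is within $2\delta$ of this set, so $\operatorname{dist}(f,K_0)\le\operatorname{dist}(f,\mathcal K)+2\delta$. By (4) and Dudley's entropy bound [18],

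$$w\le C\int_0^1\sqrt{n\log(2/t)}\,dt\le C\sqrt n.$$

Proposition 1 and (6) give (2). Since $\log(8P)\le Cn\log(2M)$, the Lipschitz constant is at most $CM^{9/2}n^{-1}\log(2M)\le CN^5$. ∎

The proposition also applies to unbounded activations.

COROLLARY 1. *In each of the following cases let $\mathcal K'$ be the closed convex hull of the indicated neurons and their negatives. There are Lipschitz rules of width $N$, with $\sum|\alpha_i|\le1$, such that $\|f-f_N\|\le\operatorname{dist}(f,\mathcal K')+\varepsilon_N$.*

(a) *For the neurons $(\langle k,x\rangle-b)_+$ with $|\theta|\le1$, and any $\mu$ with $R^2=1+\int|x|^2d\mu<\infty$, one has $\varepsilon_N=CR/\sqrt N$.*

(b) *For the neurons $(\langle k,x\rangle-b)_+^s$ with $s\in\{0,1,2,\dots\}$, $|k|=1$, $|b|\le2$, and $\mu$ uniform on the unit ball, one has $\varepsilon_N=C_{n,s}N^{-1/2-(2s+1)/(2n)}$.*

*Proof.* We may assume $N\ge6$. Put $M=\lfloor N/6\rfloor$.

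In (a), the $L^2$ distance between two neurons is at most that between the underlying affine functions. The Sudakov–Fernique inequality [18] gives $w\le2R$ for any finite set of neurons. Divide the neurons and $f$ by $R$, take a finite $\delta$-net with $\delta=M^{-1/2}$, and use (6) and Proposition 1.

In (b), Siegel and Xu [16] proved that the Gelfand numbers of the synthesis operator from $\ell^1$ to $L^2$ are at most $C_{n,s}M^{-1/2-(2s+1)/(2n)}$. This is the hypothesis of Proposition 1 for every finite subdictionary. Rescale the neurons and their parameters by constants, and take a finite $\delta$-net with $\delta=M^{-1/2-(2s+1)/(2n)}$. ∎

*Remark 1.* The exponent in (b) is optimal for networks with bounded $\sum|\alpha_i|$, even without continuity [16].

## 3. LOWER BOUNDS FOR CONTINUOUS RULES

### 3.1. Main Results

We now allow much more general approximants.

DEFINITION 1. A *continuous ridge rule* of width $N$ assigns to each $f\in\mathcal K$ a function

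$$f_N(x)=\sum_{i=1}^Ng_i(\langle k_i,x\rangle),$$

where the maps $f\mapsto k_i\in\mathbf R^n$ are continuous on $\mathcal K$. The profiles $g_i$ are measurable functions of at most polynomial growth, and they may depend on $f$ in any way. For $B\ge1$, the rule is *$B$-bounded* if $\sum_i\|g_i(\langle k_i,\cdot\rangle)\|\le B$ for all $f\in\mathcal K$.

The rule of Theorem 1 is a $1$-bounded continuous ridge rule.

Let $\gamma_n$ be the standard Gaussian measure. Let $\mathcal B$ be the ball of radius $\sqrt n$ about the origin. Following [8], put $d\nu_n=\varphi^2dx$, where $\hat\varphi$ is a multiple of $1_{\mathcal B}$ and $\int\varphi^2=1$.

THEOREM 3 (Necessity of the Factor $n$). *Let $n>2000$ and $n\le N\le e^{n/100}$.*

(a) *For $\mu=\nu_n$, every continuous ridge rule of width $N$ satisfies (3).*

(b) *For $\mu=\gamma_n$, every $B$-bounded continuous ridge rule of width $N$ satisfies (3) with $\log(BN)$ in place of $\log N$.*

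THEOREM 4 (Exact Order). *Let $\mu=\gamma_n$ and $n\le N\le n^2/(450B)$. Every $B$-bounded continuous ridge rule of width $N$ satisfies*

$$\sup_{f\in\mathcal K}\|f-f_N\|\ge\frac1{840}\sqrt{\frac n{BN}}.$$

Both proofs use the targets

$$f_u(x)=\frac1{2m}\sum_{j=1}^m\phi(\langle u_j,x\rangle),\qquad\phi(s)=(1-|s|/a)_+, \tag{7}$$

where $a>0$ and $u=(u_1,\dots,u_m)$ consists of unit vectors. They belong to $\mathcal K$, because

$$\phi(s)=\frac1a\int_0^a\big(1_{\{s>-r\}}-1_{\{s>r\}}\big)\,dr.$$

The function $f_u$ depends continuously on $u$ and is unchanged when any $u_j$ is replaced by $-u_j$. The directions $k_i(u):=k_i(f_u)$ inherit both properties.

### 3.2. A Consequence of the Borsuk–Ulam Theorem

We use the following known theorem [9, 15].

*Let $\Phi_1,\dots,\Phi_Q$ be continuous real functions on $(\mathbf S^{D-1})^m$. Suppose that $\Phi_q$ is odd in $u_j$ for $j\in J_q$ and even in the other variables. If the polynomial*

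$$\prod_{q=1}^Q\sum_{j\in J_q}x_j \tag{8}$$

*is nonzero in $\mathbf F_2[x_1,\dots,x_m]/(x_1^D,\dots,x_m^D)$, then the $\Phi_q$ have a common zero.*

Indeed, the $\Phi_q$ form a section of a sum of line bundles over $(\mathbf{RP}^{D-1})^m$, and (8) is its top Stiefel–Whitney class.

Fix $0\le\kappa<1$. Say that neuron $i$ *serves* the index $j$ at $u$ if

$$|\langle k_i(u),u_j\rangle|>\kappa|k_i(u)|.$$

PROPOSITION 2. *For any continuous ridge rule, the following hold.*

(a) *Given subspaces $E_1,\dots,E_m$ of dimension $D$, there are unit vectors $u_j\in E_j$ such that each $j$ is served at $u$ either by no neuron or by at least $D$ neurons.*

(b) *If $m\le n$, there is an orthonormal system $u$ such that each $j$ is served at $u$ either by no neuron or by at least $n-m+1$ neurons.*

*Proof.* The function

$$z_{ij}(u)=\operatorname{sgn}\langle k_i,u_j\rangle\,\big(|\langle k_i,u_j\rangle|-\kappa|k_i|\big)_+$$

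is continuous, odd in $u_j$ and even in the other variables. It is nonzero exactly when $i$ serves $j$. Consider the equations

$$\sum_{i=1}^Ni^{\,l}z_{ij}(u)=0,\qquad0\le l<d,\quad1\le j\le m. \tag{9}$$

Vandermonde matrices are invertible. So at a solution, each vector $(z_{ij})_{i\le N}$ either vanishes or has at least $d+1$ nonzero entries.

For (a), work on the product of the unit spheres of the $E_j$ and take $d=D-1$. The polynomial (8) is $\prod_jx_j^{D-1}$, so (9) has a solution.

For (b), work on $(\mathbf S^{n-1})^m$, take $d=n-m$, and add the equations $\langle u_j,u_l\rangle=0$ for $j<l$. Now (8) equals

$$\prod_jx_j^{n-m}\prod_{j<l}(x_j+x_l).$$

The second product is the Vandermonde determinant modulo $2$. Hence the monomial $\prod_jx_j^{n-m+j-1}$ has coefficient $1$, and all its exponents are less than $n$. ∎

*Remark 2.* Take $m=1$ and $\kappa=0$ in (b). If $N<n$, then for some $u$ all the $k_i(u)$ are orthogonal to $u$. Under $\gamma_n$ the approximant is then independent of $f_u$, so it does no better than a constant. This needs no bound on the coefficients.

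### 3.3. Ridge Functions in the Frequency Domain

The next two lemmas are proved in the Appendix.

LEMMA 4. *Let $n\ge2$, and let $\mu$ be $\nu_n$ or $\gamma_n$.*

(i) *One has $\hat\mu(\xi)=\chi(|\xi|)$, where $(1-r)_+\le\chi(r)\le e^{-r^2/8}$.*

(ii) *Let $g=\sum_{i\le N}g_i(\langle k_i,\cdot\rangle)\in L^2(\mu)$, with profiles as in Definition 1. Let $v$ be a unit vector with $|\langle k_i,v\rangle|\le\frac{\sqrt3}2|k_i|$ for all $i$. Then*

$$\Big|\int g(x)e^{-\mathrm i\omega\langle v,x\rangle}d\mu(x)\Big|\le2We^{-\omega^2/576},\qquad\omega\in\mathbf R,$$

*where $W=\sqrt N\|g\|$ for $\nu_n$, and $W=\sum_i\|g_i(\langle k_i,\cdot\rangle)\|$ for $\gamma_n$.*

LEMMA 5. *Let $n\ge500$, $D=\lfloor n/500\rfloor$ and $m\le e^{n/100}$. There are $D$-dimensional subspaces $E_1,\dots,E_m$ of $\mathbf R^n$ such that $|\langle v,v'\rangle|\le\frac12$ for all unit vectors $v\in E_j$ and $v'\in E_l$ with $j\ne l$.*

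### 3.4. Proof of Theorem 3

In case (a), put $B=1$. Let $D=\lfloor n/500\rfloor$ and $m=\lceil2N/D\rceil$, so that

$$m\le2001N/n\le N.$$

Let $t=C\sqrt{\log(BN)}$ and $\varepsilon=2e^{-t^2/576}$, with $C$ so large that $t\ge1$ and

$$3BN^2\varepsilon\le\frac1{224t}. \tag{10}$$

We use the targets (7) with $a=1/(2t)$.

*Step 1: Choice of the target.* Apply Proposition 2(a) to the subspaces of Lemma 5, with $\kappa=\sqrt3/2$. For a unit vector $w$ and $j\ne l$,

$$\langle w,u_j\rangle^2+\langle w,u_l\rangle^2\le1+|\langle u_j,u_l\rangle|\le\tfrac32.$$

Thus each neuron serves at most one index, and at most $N/D\le m/2$ indices are served. Let $J$ be the set of the others, so $|J|\ge m/2$.

Let $f_N$ be the approximant of this $f_u$. We may assume $\|f_N\|\le2$, since otherwise the error exceeds $1$.

*Step 2: Ridgelets in the unserved directions.* Define

$$\psi(s)=\frac1{2t}\int_{t\le|\omega|\le2t}e^{\mathrm i\omega s}d\omega,\qquad\psi_j(x)=\psi(\langle u_j,x\rangle),\qquad\phi_j(x)=\phi(\langle u_j,x\rangle).$$

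Then $|\psi|\le1$, $\int\psi^2ds=\pi/t$, and $\psi\ge\cos1>\frac12$ on $[-a,a]$.

By Lemma 4(i), the variable $\langle u_j,x\rangle$ has a density bounded by $(2\pi)^{-1}\int e^{-r^2/8}dr<1$. The same lemma and $a\le\frac12$ give

$$\int\phi_j\,d\mu=\frac a{2\pi}\int\Big(\frac{\sin(a\omega/2)}{a\omega/2}\Big)^2\chi(|\omega|)\,d\omega\ge\frac a7.$$

Consequently

$$\|\psi_j\|^2\le\frac\pi t,\qquad\langle\phi_j,\psi_j\rangle_\mu\ge\frac1{28t}. \tag{11}$$

Now average Lemma 4(ii), with $v=u_j$, over $t\le|\omega|\le2t$. For the single ridge functions $\phi_l$ and $\psi_l$ with $l\ne j$, this gives

$$|\langle\phi_l,\psi_j\rangle_\mu|\le\varepsilon,\qquad|\langle\psi_l,\psi_j\rangle_\mu|\le\varepsilon. \tag{12}$$

For $j\in J$ the lemma also applies to $f_N$, with $W\le2BN$ in both cases. Hence

$$|\langle f_N,\psi_j\rangle_\mu|\le2BN\varepsilon,\qquad j\in J. \tag{13}$$

*Step 3: Duality.* Let $\Psi=\sum_{j\in J}\psi_j$. By (10)–(13),

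$$\langle f_u-f_N,\Psi\rangle_\mu\ge\frac1{112t}-\frac{m\varepsilon}2-2mBN\varepsilon\ge\frac1{224t},$$

$$\|\Psi\|^2\le\frac{\pi m}t+m^2\varepsilon\le\frac{4m}t.$$

The Cauchy–Schwarz inequality gives

$$\|f_u-f_N\|\ge\frac1{448\sqrt{mt}}\ge c\sqrt{n/N}\,(\log BN)^{-1/4}.\qquad∎$$

*Remark 3.* The proof uses continuity only through the maps $u\mapsto k_i(f_u)$. Consider gradient descent on the squared loss, with a $C^1$ activation of at most polynomial growth. Fix the sample points, initial weights, batches, step sizes and number of steps. The final weights are continuous functions of the values of $f_u$ at the sample points, and hence of $u$. So the bound of Theorem 3(a) holds for this procedure, however large the sample and however long the training. The offending target is a sum of at most $2001N/n$ ridge functions.

### 3.5. Proof of Theorem 4

Use (7) with $a=1$ and $m=\lceil224BN/n\rceil$. Then $m\le225BN/n\le n/2$.

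Apply Proposition 2(b) with $\kappa^2=1/(56B)$. By Bessel's inequality, a neuron serves at most $56B$ indices. Each served index uses more than $n/2$ neurons, so at most $112BN/n\le m/2$ indices are served. Let $J$ be the set of the others.

Let $H(s)=(s^4-6s^2+3)/\sqrt{24}$ be the normalized Hermite polynomial of degree four, and put

$$\Psi(x)=\sum_{j\in J}H(\langle u_j,x\rangle).$$

The variables $\langle u_j,x\rangle$ are independent, so $\|\Psi\|\le\sqrt m$. Two integrations by parts give $\int\phi H\,d\gamma_1=(12\pi)^{-1/2}>\frac17$. Therefore

$$\langle f_u,\Psi\rangle_\mu\ge\frac{|J|}{14m}\ge\frac1{28}.$$

For a unit vector $w$, the conditional expectation of $H(\langle u_j,x\rangle)$ given $\langle w,x\rangle$ is $\langle u_j,w\rangle^4H(\langle w,x\rangle)$. If $w=k_i/|k_i|$, then

$$\sum_{j\in J}\langle u_j,w\rangle^4\le\kappa^2\sum_{j\in J}\langle u_j,w\rangle^2\le\kappa^2.$$

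Terms with $k_i=0$ are constant and orthogonal to $\Psi$. Hence $|\langle f_N,\Psi\rangle_\mu|\le B\kappa^2=\frac1{56}$, and

$$\|f_u-f_N\|\ge\frac1{56\sqrt m}\ge\frac1{840}\sqrt{\frac n{BN}}.\qquad∎$$

## 4. DISCUSSION

### 4.1. Quantitative Questions

We have not optimized the Lipschitz constant $CN^5$. Outside the range of Theorem 4, the upper and lower bounds differ by a logarithmic factor, and we do not know the exact order. We also do not know whether Theorem 3(b) holds without a bound on the coefficients.

A larger gap remains in Theorem 2. For the sigmoid $\min(1,t_+)$, the targets (7) are networks of width $2m$. In its range of parameters, Theorem 3(a) therefore shows that continuous near-best approximation with small $\delta$ requires width of order at least $nm$. Theorem 2 uses width $nm^2$, up to the logarithm.

### 4.2. Computation and Randomization

Once its auxiliary choices are fixed, the rule of Theorem 1 solves two convex quadratic programs. Their size is polynomial in $N$ for fixed $n$, but exponential in $n$. Our results concern stability and width, and they make no claim about efficient training in high dimension.

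The lower bounds concern the worst target for a given rule. In Remark 3 that target depends on the initialization. This is compatible with a randomly initialized algorithm succeeding, with high probability, on each target fixed in advance.

## APPENDIX

*Proof of Lemma 4.* If $k_i=0$, the corresponding term is constant, and we regard it as a ridge function in a direction orthogonal to $v$. So we may assume that all $k_i$ are nonzero. The point $\xi=\omega v$ is at distance at least $|\omega|/2$ from each line $\mathbf Rk_i$.

For $\gamma_n$ we have $\chi(r)=e^{-r^2/2}$, which gives (i). Integrating first over $k_i^\perp$ bounds the contribution of the $i$th term by $e^{-\omega^2/8}\|g_i(\langle k_i,\cdot\rangle)\|$, which gives (ii).

For $\nu_n$, let $Z$ be uniformly distributed on $\mathcal B$, and let $s\ge0$. The cap $\mathcal B\cap\{z_1\ge s\}$ is empty or lies in a half-ball of radius $\sqrt{n-s^2}$. Hence

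$$\mathbf P(|Z_1|\ge s)\le e^{-s^2/2},\qquad\mathbf P(|Z|^2\le n-s^2)=(1-s^2/n)_+^{n/2}\le e^{-s^2/2}. \tag{14}$$

By Plancherel's theorem,

$$\hat\nu_n(\xi)=\frac{\operatorname{vol}(\mathcal B\cap(\mathcal B+\xi))}{\operatorname{vol}\mathcal B}=\mathbf P(|Z_1|\ge|\xi|/2).$$

The density of $Z_1$ is at most $\sqrt{(n+1)/(2\pi n)}<1$. Together with (14), this proves (i).

The Fourier transform of the tempered distribution $g_i(\langle k_i,\cdot\rangle)$ is supported on $\mathbf Rk_i$. So the Fourier transform of $g\varphi\in L^2(\mathbf R^n)$ is supported in the union of the tubes $\mathcal T_i=\mathbf Rk_i+\mathcal B$. By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$\Big|\int ge^{-\mathrm i\langle\xi,x\rangle}d\nu_n\Big|\le\|g\|\Big(\sum_i\mathbf P(\xi+Z\in\mathcal T_i)\Big)^{1/2}. \tag{15}$$

Fix $i$ and put $w=k_i/|k_i|$. We may assume $\omega\ne0$. Write the projection of $\xi$ on $w^\perp$ as $rw'$, with $|w'|=1$ and $r\ge|\omega|/2$. The condition $\xi+Z\in\mathcal T_i$ reads

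$$r^2\le-2r\langle Z,w'\rangle+\langle Z,w\rangle^2+(n-|Z|^2).$$

One of the three terms on the right must then be at least $r^2/3$. By (14), this has probability at most

$$e^{-r^2/72}+2e^{-r^2/6}\le3e^{-\omega^2/288}.$$

Substituting in (15) proves (ii). ∎

*Proof of Lemma 5.* Let $E_j$ be the range of $U_j$, where $U_1,\dots,U_m$ are independent, uniformly distributed isometries from $\mathbf R^D$ into $\mathbf R^n$. For fixed unit vectors $y,y'$ and $j\ne l$,

$$\mathbf P\big(|\langle U_jy,U_ly'\rangle|>\tfrac14\big)\le2e^{-n/32}.$$

Take a $\frac14$-net of $\mathbf S^{D-1}$ with at most $9^D$ points. The norm of $U_j^{T}U_l$ is at most twice the maximum of $|\langle U_jy,U_ly'\rangle|$ over pairs of net points. So the conclusion fails with probability at most $m^2\,81^De^{-n/32}<1$. ∎
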